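\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\rr}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{Domain Aiming Controllability of Control-Affine Stochastic Systems and Its Creation and Destruction by Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Control-affine It\^o systems with unrestricted inputs and control-independent noise are considered. Such a system is aiming controllable if every open target can be reached from every state, in arbitrarily short time, with probability arbitrarily close to one. This is shown to hold if and only if the input fields have no nonconstant, bounded, lower semicontinuous first integral on which the generator is bounded above. For one Brownian motion, and under a generic rank condition, these first integrals are proved to be locally Lipschitz. A necessary and sufficient condition for aiming controllability under all drifts and all noise intensities follows. In particular, one input and one Brownian motion suffice in any dimension, whatever the drift, if the input field has a globally attracting equilibrium at which its linearization and the noise satisfy Kalman's rank condition. For linear input fields and additive noise, algebraic necessary and sufficient conditions are given for aiming controllability under all drifts of a given growth, provided that the noise has rank at most two or a generic spectral condition holds. Generic single-input bilinear systems with additive noise are thus aiming controllable, which is false without noise. Finally, a polynomial system is given which is exactly controllable in any time, but has no recurrent bounded domain, under any control, once an arbitrarily small noise is added.
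\end{abstract}
\end{frontmatter}

\section{Introduction}

Throughout, $B_t$ is an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. We write $|\cdot|$ for the Euclidean norm, $[U]$ for the closure of a set, and $A^T$, $\|A\|$ and $\ran A$ for the transpose, norm and range of a matrix. Smooth means $C^\infty$. The letter $c$ denotes positive constants that may change from line to line.

Our object is the control-affine system
\begin{equation}\label{sys}
dX(t)=\Big(f(X(t))+\sum_{j=1}^l u_j(t)g_j(X(t))\Big)dt+\sigma(X(t))dB_t,\quad X(t)\in\rr^n .
\end{equation}
The drift $f$ and the $n\times m$ matrix $\sigma$ are always locally Lipschitz, and the {\sl input fields} $g_j$ are smooth. Put $G=(g_1,\dots,g_l)$ and $a=\sigma\sigma^T$. A {\sl control} is a progressively measurable $\rr^l$-valued process whose paths are locally bounded before the explosion time $\zeta$. For an open set $U$, the residence time outside $U$ is $\tau_U=\inf\{t<\zeta:X(t)\in U\}$. The superscript in $\PP^x$ is the initial state.

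\begin{definition}
A nonempty open set $U$ is {\sl aimable} if for all $x\in\rr^n$, $T>0$ and $p<1$ some control gives $\PP^x(\tau_U\le T)\ge p$. The system is {\sl aiming controllable} if every nonempty open set is aimable.
\end{definition}

The domain aiming problem was formulated by Yin, Ding and Khoo \cite{YDK}, for Markov controls. We shall see that Markov controls are enough. As in Theorem 4.2 of \cite{YDK}, all pairs $(T,p)$ are required, and the controller may depend on the initial state. The two controllability theorems of \cite{YDK} assume as many inputs as states. That paper ends by asking for a treatment of control-affine systems and for necessary and sufficient conditions. These are the questions studied here.

For linear systems with additive noise, reaching open sets is governed by rank conditions \cite{Zab,EK}; for multiplicative noise and square integrable controls, see \cite{LW}. For nonlinear systems there are Lyapunov-type sufficient conditions \cite{Sun,YDK}. Without a deadline, there are also characterizations by Zubov's equation \cite{CCGW} and, in the uncontrolled case, by drift and variant certificates \cite{KMS}. Noise is known to remove topological obstructions to feedback stabilization \cite{Nis,Ela}, for systems that are already controllable without it. The support theorem \cite{SV} lets one treat the noise as a further input, but it yields only a positive probability. For deterministic small-time controllability, see \cite{Jur,BP}.

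One might expect a small noise to play no part in an arbitrarily short time. We show that it changes the answer in both directions. Consider
\begin{equation}\label{ex0}
dX=\big(f(X)-u\,\mathrm{diag}(1,2,\dots,n)X\big)dt+\varepsilon(1,\dots,1)^TdB_t
\end{equation}
with scalar $u$ and $B_t$. If $\varepsilon=0$ and $f=0$, the state never leaves a curve. If $\varepsilon\ne0$, the system is aiming controllable for every $f$. The controller can move quickly to a place where the integral curves of the input field lie close together, wait until the noise carries the state to a better curve, and move back.

Our main result, Theorem \ref{T2}, makes this general. For one Brownian motion and under a generic rank condition, (\ref{sys}) is aiming controllable for all drifts and all noise intensities if and only if the input fields have no nonconstant locally Lipschitz first integral that is semiconcave along the noise. It plays the role of the Chow--Rashevskii theorem, but it applies to a single input field. Theorem \ref{T3} treats several Brownian motions near suitable sinks of an input field. Theorems \ref{T4} and \ref{T5} give algebraic criteria for linear input fields, under a condition (R) that limits either the rank of the noise or the multiplicities in the spectrum. Theorem \ref{T6} shows that noise can also destroy controllability.

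The closest earlier result known to us is due to Berestycki, Hamel and Nadirashvili \cite{BHN}. They proved that, for a divergence-free $g$, the principal Dirichlet eigenvalue of $-\Delta+u\,g\cdot\nabla$ stays bounded as the constant $u$ tends to infinity exactly when $g$ has a nonzero first integral in $H_0^1$. Here the gain is a feedback, the fields may be compressible, and the noise may have rank one. The tools of Section 2 are known: inf-convolution and Perron's method \cite{CIL,BS}, optimality principles for semicontinuous supersolutions \cite{Ces}, and Krylov's use of an auxiliary noise to construct Markov controls \cite{Kry}. Transporting the generator by the input flows follows the saturation technique of geometric control \cite{Jur} and Hopf's argument in ergodic theory.

Section 2 proves the general criterion. Sections 3 and 4 deal with nonlinear and linear input fields. Section 5 concerns the loss of controllability, and Section 6 concludes.

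\section{Barriers and the residence time}

Let
$$
\LL\psi=f\cdot\nabla\psi+\tfrac12\tr(aD^2\psi),\qquad \LL^u\psi=\LL\psi+Gu\cdot\nabla\psi .
$$
A $C^2$ function $\psi$ {\sl supports} $w$ at $x$ if $\psi\le w$ near $x$ and $\psi(x)=w(x)$. Differential inequalities for nonsmooth functions are meant in the viscosity sense. Thus $\LL w\le K$ means that $\LL\psi(x)\le K$ whenever $\psi$ supports $w$ at $x$. A {\sl first integral} is a function that is constant along every integral curve of every $g_j$.

\begin{definition}
A {\sl barrier} is a bounded, lower semicontinuous first integral $w$ such that $\LL w\le K$ for some constant $K\ge0$.
\end{definition}

After an affine change of its values, a barrier satisfies $0\le w\le1$.

We shall use Krylov's estimate \cite[Chapter 2, Section 2]{Kry}. Suppose that, up to a stopping time $\theta$, an It\^o process $Y$ stays in a bounded open set $O\subset\rr^n$, its drift is bounded by $c_1$, and its diffusion matrix lies between $c_1^{-1}I$ and $c_1I$. Then, for Borel functions $h$,
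\begin{equation}\label{kry}
\EE\int_0^\theta|h(Y(t))|\,dt\le c(n,c_1,O)\,\|h\|_{L^n(O)} .
\end{equation}

\begin{lemma}\label{L1}
Let $w:\rr^n\to[0,1]$ be lower semicontinuous, let $K\ge0$, and suppose that
\begin{equation}\label{all}
\LL^uw\le K\quad\mbox{for all }u\in\rr^l .
\end{equation}
{\rm(i)} There are smooth $w_\varepsilon:\rr^n\to[0,1]$ and uniformly bounded continuous $e_\varepsilon$ such that $w_\varepsilon\to w$ and $e_\varepsilon\to0$ pointwise as $\varepsilon\to0$, and $\LL^uw_\varepsilon(x)\le K+c_Re_\varepsilon(x)$ for $|x|,|u|\le R$.

\noindent{\rm(ii)} If $\theta$ is a bounded stopping time before which $X$ and $u$ are bounded, then $\EE^xw(X(\theta))\le w(x)+K\EE^x\theta$.

\noindent{\rm(iii)} For every control, every nonempty open $U$ and every $T>0$,
\begin{equation}\label{hit}
\PP^x(\tau_U\le T)\,\inf_Uw\le w(x)+KT .
\end{equation}
\end{lemma}

{\bf Proof.} For $0<\varepsilon\le1$ let $w^\varepsilon(z)=\min_y\{w(y)+|z-y|^2/2\varepsilon\}$. This function is semiconcave, has Lipschitz constant at most $\sqrt{2/\varepsilon}$, and increases to $w$ as $\varepsilon\downarrow0$. A minimizer $y$ satisfies
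\begin{equation}\label{near}
|z-y|^2/\varepsilon\le4(w^\varepsilon-w^{2\varepsilon})(z).
\end{equation}
At almost every $z$ the function $w^\varepsilon$ has a second order expansion, with gradient $\nu=(z-y)/\varepsilon$ and Hessian $M\le I/\varepsilon$. For $\delta>0$ put $M'=M-\delta I$ and define the quadratic form
$$
Q(\eta)=\max_\xi\{\xi^TM'\xi-|\xi-\eta|^2/\varepsilon\}.
$$
Insert the maximizer $\xi=(I-\varepsilon M')^{-1}\eta$ in the inequality
$$
w(y+\eta)\ge w^\varepsilon(z+\xi)-|z+\xi-y-\eta|^2/2\varepsilon .
$$
This gives $w(y+\eta)\ge w(y)+\nu\cdot\eta+\frac12Q(\eta)$ for small $\eta$. Hence
$$
(f(y)+G(y)u)\cdot\nu+\tfrac12\sum_iQ(\sigma_i(y))\le K,
$$
where the $\sigma_i$ are the columns of $\sigma$. Let $|x-z|\le\varepsilon$ and $|x|,|u|\le R$. Bound $Q(\sigma_i(y))$ from below by taking $\xi=\sigma_i(x)$, use the local Lipschitz condition and (\ref{near}), and let $\delta\to0$. We obtain
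$$
(f(x)+G(x)u)\cdot\nu+\tfrac12\tr(a(x)M)\le K+c_R\big((w^\varepsilon-w^{2\varepsilon})(z)+\varepsilon\big).
$$
Average over $z$ with a mollifier $\eta_\varepsilon$ of radius $\varepsilon$. The singular part of the Hessian of $w^\varepsilon$ is nonpositive. So the inequality in (i) holds with $w_\varepsilon=w^\varepsilon*\eta_\varepsilon$ and $e_\varepsilon=(w^\varepsilon-w^{2\varepsilon})*\eta_\varepsilon+\varepsilon$. Mollification changes $w^\varepsilon$ and $w^{2\varepsilon}$ by at most $\sqrt{2\varepsilon}$, which gives the two limits.

Assertion (ii) follows from It\^o's formula for $w_\varepsilon$ and dominated convergence. For (iii), let $T'>T$ and apply (ii) to
$$
\theta_k=T'\wedge\inf\{t:\operatorname{dist}(X(t),U^c)\ge1/k\ \mbox{ or }\ |X(t)|+|u(t)|>k\}.
$$
On $\{\tau_U<T'\}$ we have $X(\theta_k)\in U$ for all large $k$. Use Fatou's lemma and let $T'\downarrow T$. \hfill$\Box$

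\begin{lemma}\label{L2}
A lower semicontinuous $w:\rr^n\to[0,1]$ satisfies {\rm(\ref{all})} if and only if it is a barrier with constant $K$.
\end{lemma}

{\bf Proof.} If $\psi$ supports a first integral at $x$, then $\psi$ has a local maximum at $x$ along each integral curve through $x$. Thus $G^T\nabla\psi(x)=0$, and barriers satisfy (\ref{all}). Conversely, (\ref{all}) forces $G^T\nabla\psi(x)=0$ for every supporting function. So $w$ satisfies (\ref{all}) with $K=0$ for the system $\dot x=G(x)u$. By Lemma \ref{L1}(ii), it is nonincreasing along both $g_j$ and $-g_j$. \hfill$\Box$

\begin{theorem}\label{T1}
For a nonempty open set $U$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] There is $p_0>0$ such that for all $x$ and $T>0$ some control gives $\PP^x(\tau_U\le T)\ge p_0$.
\item[\rm(b)] Every barrier satisfies $\inf_Uw=\inf_{\rr^n}w$.
\item[\rm(c)] $U$ is aimable by means of Markov controls $u(t,x)=k(x+\omega(t))$, where $k$ is smooth with compact support and $\omega$ is a bounded continuous deterministic path.
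\end{itemize}
In particular, {\rm(\ref{sys})} is aiming controllable if and only if every barrier is constant.
\end{theorem}

{\bf Proof.} Clearly (c) implies (a). Assume (a), and let $0\le w\le1$ be a barrier with infimum $0$. By (\ref{hit}), $p_0\inf_Uw\le w(x)+KT$ for all $x$ and $T$. This gives (b).

Now assume (b). Let $\mathcal W$ consist of the continuous, compactly supported $W:\rr^n\to[0,1)$ with the following property. Near each $x\notin U$ with $W(x)>0$, the function $W$ is the maximum of finitely many smooth $\psi_i$, each satisfying $\LL^{u_i}\psi_i>1$ there for a constant $u_i$. This class is closed under finite maxima, and it contains all continuous functions into $[0,1)$ with compact support in $U$. So $w=\sup\mathcal W$ is lower semicontinuous, $0\le w\le1$, and $w=1$ on $U$.

We claim that $\LL^uw\le1$ for all $u$. Suppose that $\psi$ supports $w$ at $x$ and $\LL^u\psi(x)>1$. Then $\psi$ has no local maximum at $x$, so $w(x)<1$. We may assume that $\psi$ is a quadratic polynomial, and that on a closed ball $D$ centred at $x$ we have $\psi<1$, $\LL^u\psi>1$, and $\psi<w$ except at $x$. By compactness there are $W\in\mathcal W$ and $\delta>0$ with $W>\psi+\delta$ on $\partial D$ and $\psi+\delta<1$ on $D$. Replacing $W$ by $\max(W,\psi+\delta)$ in $D$ gives an element of $\mathcal W$ that exceeds $w$ at $x$. This contradiction proves the claim. By Lemma \ref{L2} and (b), $w\equiv1$.

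Fix $x_0\notin U$, $T>0$ and $\delta\in(0,1/2)$. Take $W\in\mathcal W$ with $W(x_0)>1-\delta$, and let $Q$ be the compact set $\{W\ge\delta\}\setminus U$. Let $O$ be its open $2r$-neighbourhood. For small $r$, the function $W$ is locally semiconvex in $O$, and at almost every point its first and second derivatives are those of one of finitely many $\psi_i$. After decreasing $r$, we therefore have a bounded Borel map $\kappa:O\to\rr^l$ with
\begin{equation}\label{robust}
(f(x)+G(x)\kappa(y))\cdot\nabla W(y)+\tfrac12\tr(a(x)D^2W(y))\ge1
\end{equation}
for almost every $y\in O$ and all $|x-y|\le r$. We may also assume that $|W(x)-W(y)|\le\delta$ when $|x-y|\le r$.

Let $\tilde B$ be an independent $n$-dimensional Brownian motion. Choose $\varepsilon>0$ so that $\varepsilon^2T|\Delta W|\le\delta$ almost everywhere in $O$ and $\PP(\sup_{t\le T}|\varepsilon\tilde B_t|\ge r)\le\delta$. For a smooth, compactly supported $k$ with $\sup|k|\le\sup|\kappa|$, solve (\ref{sys}) from $x_0$ with $u=k(Y)$, where $Y=X+\varepsilon\tilde B$. Put
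$$
\theta=T\wedge\inf\{t:X(t)\notin Q\ \mbox{ or }\ |\varepsilon\tilde B_t|\ge r\}.
$$
The estimate (\ref{kry}) holds for $Y$ with a constant independent of $k$. Apply It\^o's formula to mollifications of $W$, discard the nonnegative singular part of the Hessian, and pass to the limit by (\ref{kry}). With (\ref{robust}) this gives
$$
\EE W(Y(\theta))\ge W(x_0)+\EE\theta-\delta-c\|k-\kappa\|_{L^n(O)} .
$$
Choose $k$ so that the last term is at most $\delta$. Then $\EE[1-W(X(\theta))]+\EE\theta\le4\delta$. Hence, with probability at least $1-9\delta-4\delta/T$, the process $X$ leaves $Q$ at the time $\theta<T$ and $W(X(\theta))>\delta$. On this event it leaves $Q$ by entering $U$. By conditioning on $\tilde B$, the same lower bound holds for some fixed path $\omega(t)=\varepsilon\tilde B_{t\wedge T}$. As $\delta$ is arbitrary, (c) follows.

Finally, a nonconstant barrier violates (b) for $U=\{w>s\}$ whenever $\inf w<s<\sup w$. \hfill$\Box$

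\begin{remark}\rm
In \cite{YDK} a Markov control is admissible if the closed-loop system is regular, that is, has a unique solution that does not explode. The controls in (c) are Lipschitz in $x$ and vanish outside a compact set. So they are admissible when the uncontrolled equation is regular. More generally, let a locally Lipschitz feedback $k_0$ make the system regular. Replacing $f$ by $f+Gk_0$ does not change the barriers. Every aimable set is then aimable by admissible controls $k_0(x)+k(x+\omega(t))$.
\end{remark}

The next lemma is the reason why the number two appears below.

\begin{lemma}\label{L3}
Let $w$ be bounded and lower semicontinuous, and let $\Sigma$ be a constant matrix of rank at most two. If $\tr(\Sigma^TD^2w\,\Sigma)\le0$, then $w$ is invariant under translations by $\ran\Sigma$.
\end{lemma}

{\bf Proof.} Assume $0\le w\le1$ and let $y-x\in\ran\Sigma$. By the recurrence of Brownian motion in dimensions one and two, $x+\Sigma B_t$ enters the open set $\{w>w(y)-\delta\}$ almost surely. Then (\ref{hit}) with $K=0$ gives $w(y)-\delta\le w(x)$. Let $\delta\to0$ and exchange $x$ and $y$. \hfill$\Box$

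\section{Domain aiming control of nonlinear systems}

Discontinuous first integrals are abundant: the indicator of any invariant open set is one. To use Theorem \ref{T1}, we show that the noise makes barriers regular.

Let $\mathcal G$ be the set of finite compositions of local flows of $g_1,\dots,g_l$, for positive or negative times. The {\sl orbit} of $x$ consists of the points $h(x)$ with $h\in\mathcal G$. For a vector field $v$ put $h_*v(h(y))=Dh(y)v(y)$. When $m=1$, let
$$
E(x)=\operatorname{span}\{h_*\sigma(x),\ h_*g_j(x):\ h\in\mathcal G,\ 1\le j\le l\},
$$
where only the fields defined at $x$ are counted. We impose the rank condition

\medskip
(H)\quad $E(x)=\rr^n$ for all $x$.
\medskip

\begin{remark}\label{R2}\rm
The set where $E(x)=\rr^n$ is open and is a union of orbits. So it is enough to check (H) at one point in the closure of each orbit. If $\sigma$ is smooth, differentiation in the flow times shows that $E(x)$ contains the brackets $[g_{j_1},[\dots,[g_{j_k},\sigma]\dots]](x)$.

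Condition (H) is generic already for one input field $g$. Where $g\ne0$, the $2n$ vectors $\mathrm{ad}_g^k\sigma$, $0\le k<2n$, depend submersively on the jet of $\sigma$, and so fail to span only in codimension $n+1$. Where $g=0$, they span unless $(Dg,\sigma)$ fails Kalman's rank condition, and these two events together have codimension at least $n+1$. By Thom's transversality theorem, a generic smooth pair $(g,\sigma)$ avoids both cases.
\end{remark}

The following lemma extends the classical fact that bounded, separately concave functions are locally Lipschitz. As in \cite{CLP}, regularity is obtained from a one-sided inequality by comparison with a singular test function.

\begin{lemma}\label{L4}
If $m=1$ and {\rm(H)} holds, then every barrier is locally Lipschitz.
\end{lemma}

{\bf Proof.} Let $0\le w\le1$ be a barrier, let $h\in\mathcal G$, and let $\psi$ support $w$ at $x=h(y)$. Since $w\circ h=w$, the function $\psi\circ h$ supports $w$ at $y$. With $v=h_*\sigma$ this gives
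$$
\tfrac12v(x)^TD^2\psi(x)v(x)+\LL h(y)\cdot\nabla\psi(x)\le K,
$$
where $\LL$ acts on each component of $h$. If instead $v=h_*g_j$, then $w$ is constant along the integral curves of $v$. So $\psi$ has a local maximum on the curve through $x$, and $v^TD^2\psi\,v+(Dv\,v)\cdot\nabla\psi\le0$ at $x$.

By (H), any given point therefore has a neighbourhood with Lipschitz vector fields $v_1,\dots,v_n$ that form a basis at each point and satisfy
\begin{equation}\label{frame}
v_i(x)^TD^2\psi(x)v_i(x)\le c\,(1+|\nabla\psi(x)|),\quad i=1,\dots,n,
\end{equation}
whenever $\psi$ supports $w$ at $x$. Let $y$ lie in a smaller neighbourhood. Choose affine coordinates in which $y=0$ and $v_i(0)=e_i$, the $i$th coordinate vector. All constants below are uniform in $y$. Define
$$
\Theta(x)=\sum_{j=1}^n|F_j(x)|,\qquad F_j(x)=(x_j,|x|^2)\in\rr^2 .
$$
For $0<|x|\le1$ this function is smooth, $|x|\le\Theta(x)\le c|x|$, and $|\nabla\Theta|\le c$.

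Given a small $x\ne0$, choose $i$ with $|x_i|$ largest, and put $v=v_i(x)=e_i+O(|x|)$. Primes will denote derivatives at $x$ along the straight line with direction $v$. We have $F_j'=(v\cdot e_j,\,2x\cdot v)$, $F_j''=O(1)$, and
$$
|F_j|''\le\frac{\det(F_j,F_j')^2}{|F_j|^3}+|F_j''| .
$$
If $j\ne i$, then $|F_j'|=O(|x|)$ and $|F_j|\ge|x|^2$. Hence $|F_j|'=O(|x|)$ and $|F_j|''\le|F_j'|^2/|F_j|+c\le c$. If $j=i$, then $|F_i|\ge|x|/\sqrt n$ and $\det(F_i,F_i')=O(|x|^2)$. Hence $|F_i|''\le c$, while $|F_i|'=\pm1+O(|x|)$. So there is $r>0$ such that
\begin{equation}\label{theta}
|\Theta'|\ge\tfrac12,\quad\Theta''\le c\qquad\mbox{for }0<|x|\le r .
\end{equation}

Let $\Psi=1-e^{-M\Theta}$, and let $x$ minimize the lower semicontinuous function $w+\Lambda\Psi$ on $\{|x|\le r\}$. Here $M$ and $\Lambda$ are positive constants. If $0<|x|<r$, then $-\Lambda\Psi$ plus a constant supports $w$ at $x$. By (\ref{frame}) and (\ref{theta}),
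$$
\Lambda Me^{-M\Theta(x)}\,(M/4-c_1)\le c_2,
$$
with $c_1,c_2$ independent of $M$ and $\Lambda$. Take $M=4c_1+4$. Then take $\Lambda$ so large that this inequality fails throughout the ball and $\Lambda\Psi>1$ on $\{|x|=r\}$. The minimum can now be attained only at the centre. Thus $w(x)\ge w(0)-\Lambda\Psi(x)$ in the ball.

In the original coordinates this reads $w(x)\ge w(y)-c|x-y|$, for all $x,y$ near the given point. Exchanging $x$ and $y$ completes the proof. \hfill$\Box$

\medskip
Call $q$ {\sl semiconcave along} $\sigma$ if $\sigma^TD^2q\,\sigma$ is bounded above, in the viscosity sense, on every bounded set. Every $C^2$ function has this property. A {\sl noise intensity} is a smooth function $\rho:\rr^n\to(0,\infty)$.

\begin{theorem}\label{T2}
Let $m=1$ and assume {\rm(H)}. For the system
$$
dX=(f(X)+G(X)u)dt+\rho(X)\sigma(X)dB_t,
$$
the following are equivalent.
\begin{itemize}
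\item[\rm(a)] It is aiming controllable for every drift $f$ and every noise intensity $\rho$.
\item[\rm(b)] It is aiming controllable for $f=0$ and every noise intensity $\rho$.
\item[\rm(c)] Every locally Lipschitz first integral that is semiconcave along $\sigma$ is constant.
\end{itemize}
\end{theorem}

{\bf Proof.} Assume (c), and let $w$ be a barrier for some $f$ and $\rho$. Condition (H) is unchanged when $\sigma$ is replaced by $\rho\sigma$, so $w$ is locally Lipschitz by Lemma \ref{L4}. The gradients of supporting functions are then locally bounded, and
$$
\tfrac12\rho^2\sigma^TD^2\psi\,\sigma\le K+|f|\,|\nabla\psi|
$$
shows that $w$ is semiconcave along $\sigma$. Hence $w$ is constant, and Theorem \ref{T1} gives (a). Clearly (a) implies (b).

Suppose that $q$ violates (c), and put $w=\arctan q$. If $\psi$ supports $w$ at a point, then $\tan\psi$ supports $q$ there. By the chain rule and the local Lipschitz bound, $\sigma^TD^2w\,\sigma\le\Gamma$ for some continuous function $\Gamma\ge1$. Choose a noise intensity with $\rho^2\Gamma\le1$. Then $w$ is a nonconstant barrier for $f=0$, so (b) fails. \hfill$\Box$

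\medskip
Condition (c) does not involve the drift, and it can often be read from the phase portrait of the input fields.

\begin{corollary}\label{C1}
Let $m=1$. The system {\rm(\ref{sys})} is aiming controllable for every drift in each of the following cases.

\noindent{\rm(i)} Condition {\rm(H)} holds, and there are countably many orbits $O_k$ such that the closure of every orbit meets $\bigcup_k[O_k]$.

\noindent{\rm(ii)} All trajectories of $g_1$ converge to an equilibrium $x^*$, and $N=Dg_1(x^*)$ and $C=\sigma(x^*)$ satisfy
\begin{equation}\label{kal}
\rank(C\,|\,NC\,|\cdots|\,N^{n-1}C)=n .
\end{equation}
\end{corollary}

{\bf Proof.} A continuous first integral is constant on orbit closures. In case (i) its range is therefore countable and connected, so it is constant. In case (ii), $E(x^*)$ contains all the vectors $e^{tN}C$, and these span $\rr^n$. Remark \ref{R2} gives (H), and (i) applies with the single orbit $\{x^*\}$. \hfill$\Box$

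\medskip
Under (H), case (i) covers an input field with a dense orbit. It also covers a field each of whose trajectories accumulates on one of countably many equilibria or cycles. Case (ii) covers (\ref{ex0}). Note that (\ref{kal}) is the complete disturbability condition of \cite[Theorem 4.2]{YDK}. There it is used with $n$ inputs, a linear drift and a ball about the origin. Here there is one input, and the drift and the target are arbitrary.

With many Brownian motions, barriers can be discontinuous.

\begin{example}\label{E1}\rm
In $\rr^5$ let $dX=u\,\mathrm{diag}(4,4,4,4,1)X\,dt+dB_t$, with $m=5$. Write $x=(z,y)\in\rr^4\times\rr$. Put $w=\min(1,y^4/|z|)$ for $x\ne0$, and $w(0)=0$. This is a lower semicontinuous first integral. Where $z\ne0$ and $y^4\le|z|$,
$$
\Delta\frac{y^4}{|z|}=\frac{12y^2}{|z|}-\frac{y^4}{|z|^3}\le\min\big(36|z|,\,12|z|^{-1/2}\big)\le36 .
$$
Near the other points $x\ne0$ we have $w=1$. If $z\ne0$, then $w(tx)=O(|t|^3)$ as $t\to0$, so a function supporting $w$ at the origin has a nonpositive Hessian there. Thus $w$ is a barrier. The system is not aiming controllable, although every continuous first integral is constant.
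\end{example}

The difficulty comes from the multiple eigenvalue. For a square matrix $N$ and an $n\times m$ matrix $C$ we introduce the condition

\medskip
(R)\quad either $\rank C\le2$, or each vertical line in $\mathbb C$ contains at most two eigenvalues of $N$, counted with algebraic multiplicity.
\medskip

The second alternative holds for an open dense set of matrices $N$. It passes to quotients by invariant subspaces. It also implies that all limit points of $e^{tN}/\|e^{tN}\|$, as $t\to\pm\infty$, have rank at most two.

\begin{theorem}\label{T3}
Let $m$ be arbitrary. Consider equilibria $x^*$ of $g_1$ at which $N=Dg_1(x^*)$ is Hurwitz, and at which $N$ and $C=\sigma(x^*)$ satisfy {\rm(\ref{kal})} and {\rm(R)}. The system {\rm(\ref{sys})} is aiming controllable for every drift if either

\noindent{\rm(i)} one such equilibrium attracts all trajectories of $g_1$, or

\noindent{\rm(ii)} $a(x)$ is positive definite for all $x$, and the basins of such equilibria cover almost all of $\rr^n$.
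\end{theorem}

{\bf Proof.} Let $0\le w\le1$ be a barrier. We first show that $w$ is constant on the basin of each such equilibrium.

By the theorems of Sternberg and Chen \cite{Ste,Chen}, a smooth field near a Hurwitz equilibrium is smoothly conjugate to its Poincar\'e--Dulac normal form. This is a polynomial field commuting with $Sx$, where $S$ is the semisimple part of $N$. The nonlinear terms in each component involve only variables of slower decay. The flow therefore has the form $\phi_t=e^{tS}\circ\chi_t$, with $\chi_t(x)$ polynomial in $(t,x)$. In these local coordinates the generator has a bounded drift and a Lipschitz noise coefficient, still denoted by $\sigma$, with $\sigma(0)=C$. All trajectories of the polynomial field converge exponentially to $0$. So the restriction of $w$ to a forward invariant neighbourhood of $0$ extends to a bounded, lower semicontinuous, $\phi_t$-invariant function $\tilde w$ on $\rr^n$.

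Let $V$ be the largest $N$-invariant subspace along which $\tilde w$ is translation invariant, and suppose $V\ne\rr^n$. Let $\pi$ be the projection onto $\rr^n/V$, and use bars for the induced objects. Let $\alpha>0$ be the largest real part of an eigenvalue of $-\bar N$. Since $V$ is also $S$-invariant,
$$
F_t=\pi\circ\phi_{-t}=e^{-t\bar S}\pi\chi_{-t}.
$$
This is a polynomial map of bounded degree, whose coefficients are $O(t^de^{\alpha t})$ for some $d$. Moreover $DF_t(0)=e^{-t\bar N}\pi$ and $\tilde w=\bar w\circ F_t$.

Let $\psi$ support $\bar w$ at $z=\pi x$. For large $t$, the function $\psi\circ F_t$ supports $w$ at the exponentially small point $x_t=\phi_t(x)$. Therefore
\begin{equation}\label{amp}
\tfrac12\tr\big(\Sigma_t^TD^2\psi(z)\Sigma_t\big)\le K+O(t^de^{\alpha t}),
\end{equation}
where
$$
\Sigma_t=DF_t(x_t)\sigma(x_t)=e^{-t\bar N}\pi C+o(e^{\alpha t}).
$$
By (\ref{kal}), the ranges of finitely many matrices $e^{-s_iN}C$ span $\rr^n$. Hence, for each $t$, one of the times $t'=t+s_i$ satisfies $\|e^{-t'\bar N}\pi C\|\ge c\|e^{-t'\bar N}\|$. Along some sequence $t_k\to\infty$, independent of $z$ and $\psi$, we thus have
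$$
e^{-t_k\bar N}\pi C/\|e^{-t_k\bar N}\|\to\Sigma\ne0 .
$$
By (R), $\rank\Sigma\le2$. Fix $s\in\rr$, take $t=t_k+s$ in (\ref{amp}), and divide by $\|e^{-t_k\bar N}\|^2\ge e^{2\alpha t_k}$. The right side tends to zero. Lemma \ref{L3} shows that $\bar w$ is invariant along $\ran(e^{-s\bar N}\Sigma)$ for every $s$. These ranges span a nonzero $\bar N$-invariant subspace, contrary to the choice of $V$. So $w$ is constant near $x^*$, and hence on its basin. This proves the theorem in case (i).

In case (ii), take $w_\varepsilon$ from Lemma \ref{L1} and a smooth $\chi\ge0$ with compact support. Multiply the inequality $\LL w_\varepsilon\le c$ by $\chi^2(1-w_\varepsilon)$ and integrate by parts. This gives
$$
\int\chi^2|\nabla w_\varepsilon|^2\,dx\le c+c\int\chi|\nabla w_\varepsilon|\,dx ,
$$
so $w\in H^1_{\rm loc}$. Since $w$ is locally constant on an open set of full measure, it equals a constant $w_0$ almost everywhere. Lower semicontinuity gives $w\le w_0$ everywhere. Now start the uncontrolled process at any $x$, and let $\theta$ be its exit time from the unit ball about $x$. By (\ref{kry}), for almost every $t$ we have $w(X(t))=w_0$ almost surely on $\{t<\theta\}$. Apply Lemma \ref{L1}(ii) at $t\wedge\theta$ and let $t\to0$ along such times. This gives $w(x)\ge w_0$. Thus $w$ is constant, and Theorem \ref{T1} applies. \hfill$\Box$

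\begin{example}\rm
Suppose that the only actuator is the amplitude of a potential:
$$
dX=(f(X)-u\nabla\Phi(X))dt+\sigma(X)dB_t,\qquad \sigma\sigma^T>0 .
$$
Let $\Phi$ be a smooth Morse function with $\Phi(x)\to\infty$ as $|x|\to\infty$. Assume that its Hessian at each local minimum has no eigenvalue of multiplicity greater than two. The stable manifolds of the other critical points have measure zero. By Theorem \ref{T3}(ii), the system is aiming controllable for every $f$.
\end{example}

\section{Domain aiming control with linear input fields}

We now consider
\begin{equation}\label{bil}
dX=\Big(f(X)+\sum_{j=1}^lu_jN_jX\Big)dt+C\,dB_t
\end{equation}
with constant matrices. Here $\mathcal G$ is the group generated by the matrices $e^{tN_j}$. Even a smooth first integral, such as that of a saddle, need not obstruct aiming, because the noise may cross its level sets arbitrarily fast far from the origin.

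Let $w$ be a nonconstant barrier. The set
$$
V=\{v:w(x+sv)=w(x)\mbox{ for all }x\in\rr^n,\ s\in\rr\}
$$
is a proper subspace, invariant under $\mathcal G$ and hence under each $N_j$. Identify $\rr^n/V$ with $V^\perp$, let $\pi$ be the orthogonal projection, and again use bars for the induced objects. We shall use the condition

\medskip
(D)\quad no proper subspace containing $\ran C$ is invariant under all the $N_j$.
\medskip

For $l=1$ this is (\ref{kal}).

\begin{lemma}\label{L5}
Assume {\rm(D)}, and let $w$ be a nonconstant barrier. Then no sequence $H_k\in\mathcal G$ has all of the following properties:

\noindent{\rm(i)} $\|\bar H_k\|\to\infty$;

\noindent{\rm(ii)} $\sup\{|f(y)|:|y|\le R\|\bar H_k^{-1}\|\}=o(\|\bar H_k\|)$ for every $R>0$;

\noindent{\rm(iii)} either $\rank C\le2$, or all limit points of $\bar H_k/\|\bar H_k\|$ have rank at most two.
\end{lemma}

{\bf Proof.} Suppose there is such a sequence. By (D), there are finitely many $J_i\in\mathcal G$ such that the ranges of the $J_iC$ span $\rr^n$. Hence $\max_i\|\bar H_k\bar J_i\pi C\|\ge c\|\bar H_k\|$. Replacing $H_k$ by $H_kJ_i$ preserves (i)--(iii). After passing to a subsequence, we may therefore assume that $\bar H_k\pi C/\|\bar H_k\|\to\Sigma$, where $\Sigma\ne0$ and $\rank\Sigma\le2$.

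If $\psi$ supports $\bar w$ at $z$, then $\psi\circ\bar H_k\circ\pi$ supports $w$ at $\bar H_k^{-1}z$. Thus
$$
\tfrac12\tr\big((\bar H_k\pi C)^TD^2\psi(z)\,\bar H_k\pi C\big)+\bar H_k\pi f(\bar H_k^{-1}z)\cdot\nabla\psi(z)\le K .
$$
Divide by $\|\bar H_k\|^2$ and use (i) and (ii). We get $\tr(\Sigma^TD^2\bar w\,\Sigma)\le0$. By Lemma \ref{L3}, $\bar w$ is invariant along $\ran\Sigma$. This contradicts the definition of $V$. \hfill$\Box$

\begin{theorem}\label{T4}
Assume that {\rm(R)} holds for $C$ and some linear combination $N$ of the $N_j$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The system {\rm(\ref{bil})} is aiming controllable for every drift with $f(x)=o(|x|)$ as $|x|\to\infty$.
\item[\rm(b)] It is aiming controllable for $f=0$.
\item[\rm(c)] Condition {\rm(D)} holds, and $P=0$ is the only symmetric positive semidefinite solution of
\begin{equation}\label{lmi}
PN_j+N_j^TP=0,\quad j=1,\dots,l .
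\end{equation}
\end{itemize}
If {\rm(\ref{lmi})} has a nonzero positive semidefinite solution and $f$ is bounded, then no bounded open set is aimable.
\end{theorem}

{\bf Proof.} For such a solution $P$, the first integral $w=(1+x^TPx)^{-1}$ has bounded first and second derivatives. It is a barrier when $f$ is bounded. Its infimum is zero, but its infimum over a bounded set is positive. Theorem \ref{T1} gives the last assertion. If (D) fails and $f=0$, a solution starting in the corresponding subspace never leaves it. Thus (b) implies (c). Clearly (a) implies (b).

Assume (c), let $f(x)=o(|x|)$, and suppose that $w$ is a nonconstant barrier. If the induced group $\bar{\mathcal G}$ were bounded, it would preserve an inner product on $V^\perp$. Composing with $\pi$ would give a nonzero positive semidefinite solution of (\ref{lmi}). So there are $H_k\in\mathcal G$ with $\|\bar H_k\|\to\infty$. After inverting some of them, we have $\|\bar H_k^{-1}\|\le\|\bar H_k\|$. Properties (i) and (ii) of Lemma \ref{L5} then hold.

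Property (iii) also holds if $\rank C\le2$ or $\dim V^\perp\le2$. In the remaining case, (R) shows that $\bar N$ has an eigenvalue off the imaginary axis. We then take $H_k=e^{\pm kN}$, with the sign that makes $\|\bar H_k\|$ larger, and all three properties hold. This contradicts Lemma \ref{L5}, so (a) follows from Theorem \ref{T1}. \hfill$\Box$

\medskip
For a single input, we can determine exactly how fast the drift may grow.

\begin{theorem}\label{T5}
Let $l=1$, $N=N_1$ and $1\le\gamma<\infty$, and assume {\rm(R)}. The system {\rm(\ref{bil})} is aiming controllable for every drift with $f(x)=O(|x|^\gamma)$ as $|x|\to\infty$ if and only if {\rm(\ref{kal})} holds, $N$ has no eigenvalue on the imaginary axis, and
\begin{equation}\label{gap}
-\frac{\re\lambda}{\re\mu}\notin\Big[\frac1\gamma,\gamma\Big]\quad\mbox{for all eigenvalues $\lambda,\mu$ of $N$}.
\end{equation}
\end{theorem}

{\bf Proof.} Assume the three conditions, and suppose that $w$ is a nonconstant barrier. Let $\alpha$ and $\beta$ be the largest real parts of the eigenvalues of $\bar N$ and $-\bar N$. Changing the sign of the input if necessary, we have $\alpha\ge\beta$, and then $\alpha>0$. Moreover $\alpha>\gamma\beta$: this is trivial if $\beta<0$, and it follows from (\ref{gap}) if $\beta>0$. For $H_k=e^{kN}$,
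$$
\|\bar H_k\|\ge e^{k\alpha},\qquad\|\bar H_k^{-1}\|\le ck^ne^{k\beta}.
$$
So this sequence has properties (i) and (ii) of Lemma \ref{L5}, and it has (iii) by (R). This contradiction proves sufficiency.

If (\ref{kal}) fails, the system with $f=0$ is not aiming controllable, by Theorem \ref{T4}. The same holds if $\xi^TN=\lambda\xi^T$ with $\xi\ne0$ and $\re\lambda=0$, since $|\xi^Tx|^2$ is then an invariant quadratic form.

It remains to consider eigenvalues with $\alpha=\re\lambda>0$, $\beta=-\re\mu>0$ and $1/\gamma\le\alpha/\beta\le\gamma$. Take left eigenvectors $\xi$ and $\eta$ for $\lambda$ and $\mu$, real when the eigenvalue is real. Put
$$
y=\xi^Tx,\qquad z=\eta^Tx,\qquad q=\beta\log|y|+\alpha\log|z| ,
$$
with $q=-\infty$ where $yz=0$. Then $q$ is a first integral. The real and imaginary parts of $\xi$ span a subspace that meets the corresponding subspace for $\eta$ only at $0$. Hence $|\nabla q|$ is comparable to $|y|^{-1}+|z|^{-1}$, and $\|D^2q\|\le c|\nabla q|^2$. On $\{q\ge-1\}$,
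$$
|y|^{-1}+|z|^{-1}\le c\big(|z|^{\alpha/\beta}+|y|^{\beta/\alpha}\big)\le c(1+|x|^\gamma).
$$
Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. The drift $f=M\chi(q)\nabla q$ is smooth on $\rr^n$ and is $O(|x|^\gamma)$. For a large constant $M$,
$$
\LL e^{-q}\le(c-M)e^{-q}|\nabla q|^2\le0\quad\mbox{on }\{q\ge0\}.
$$
So $\min(1,e^{-q})$ is a nonconstant barrier. \hfill$\Box$

\begin{corollary}\label{C2}
For all $n,m\ge1$ there is an open dense set of pairs $(N,C)$ such that the single-input bilinear system
$$
dX=(AX+uNX)dt+\varepsilon C\,dB_t
$$
is aiming controllable for every matrix $A$ and every $\varepsilon\ne0$.
\end{corollary}

{\bf Proof.} Condition (R) and the conditions of Theorem \ref{T5} with $\gamma=1$ hold on an open dense set of pairs. They are unchanged when $C$ is multiplied by $\varepsilon$. \hfill$\Box$

\begin{remark}\rm
For $\varepsilon=0$ and $n\ge2$, aiming controllability fails on an open set of pairs $(A,N)$. Let $N=\mathrm{diag}(\nu_1,\dots,\nu_n)$ with distinct entries and $\nu_1>0>\nu_n$, and let all entries of $A$ be positive. Under every control the positive orthant is invariant, and $x_1^{-\nu_n}x_n^{\nu_1}$ increases in it. So no bounded target can be reached from all states. In an eigenbasis of $N$, these hypotheses persist under small perturbations of $A$ and $N$.
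\end{remark}

\section{Loss of controllability under noise}

The following system has one constant input field and a polynomial drift:
\begin{equation}\label{loss}
dX=\begin{pmatrix}u\\ X_1\\ X_3+X_1^8X_2^2-X_1^2\end{pmatrix}dt+C\,dB_t .
\end{equation}

\begin{theorem}\label{T6}
{\rm(i)} If $C=0$, then any state of {\rm(\ref{loss})} can be steered exactly to any other state, in any time $T>0$, by a smooth control.

\noindent{\rm(ii)} If the second row of $C$ is nonzero, then for each bounded open $U$ there is a constant $c$ such that $\PP^x(\tau_U<\infty)\le ce^{-x_3}$ for all $x$ and all controls.
\end{theorem}

{\bf Proof.} (i) We may take $X_2=y$ to be any smooth function with the prescribed values of $y$ and $\dot y$ at $0$ and $T$. Then $X_3(T)=e^T(x_3+J(y))$, where
$$
J(y)=\int_0^Te^{-t}\big(y^2\dot y^8-\dot y^2\big)dt .
$$
These functions $y$ form a convex set, so the range of $J$ is an interval. Choose one of them, $y_0$, that vanishes on $[T/3,2T/3]$, and a smooth $\chi\not\equiv0$ supported in that interval. As $s\to\infty$, we have $J(y_0+s\chi)\to+\infty$. For $y=y_0+s^{-4}\chi(t)\sin(s^5t)$, the term $y^2\dot y^8$ stays bounded and $\int\dot y^2dt\to\infty$, so $J(y)\to-\infty$. Thus $J$ takes every real value.

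(ii) Let $\varepsilon>0$ be the length of the second row of $C$. Let $\varphi$ have compact support, be smooth away from $0$, and equal $9\varepsilon^{-2}|s|^{4/3}$ for $|s|\le1$. Then $\varphi'$ is bounded, and $\frac12\varepsilon^2\varphi''(s)=2|s|^{-2/3}$ for $0<|s|\le1$. Put $q=x_3+\varphi(x_2)$. For $x_2\ne0$ and $v=x_1^2|x_2|^{2/3}$,
$$
x_1^8x_2^2-2x_1^2=|x_2|^{-2/3}(v^4-2v)\ge-2|x_2|^{-2/3}.
$$
Since $x_1\varphi'\ge-x_1^2-\varphi'^2/4$, it follows that for $x_2\ne0$
$$
\LL q=x_3+x_1^8x_2^2-x_1^2+x_1\varphi'(x_2)+\tfrac12\varepsilon^2\varphi''(x_2)\ge q-c .
$$
The gradient of $q$ is bounded. So there is a constant $q_0$ such that $\LL e^{-q}\le0$ wherever $q\ge q_0$ and $x_2\ne0$. Where $x_2=0$, no $C^2$ function supports $e^{-q}$, because its second difference quotient in $x_2$ tends to $-\infty$. Hence $w=\min(1,e^{q_0-q})$ is a barrier with $K=0$. It has a positive infimum on $U$, and $w(x)\le ce^{-x_3}$. Let $T\to\infty$ in (\ref{hit}). \hfill$\Box$

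\begin{remark}\rm
Neither effect of the noise can occur if $G$ and $\sigma=C$ are constant and $\ran C\subset\ran G$, the matching condition familiar from residence time control \cite{MR}. Indeed, let $\psi$ support a first integral at $x$. Then $C^TD^2\psi(x)C\le0$. If $\Pi$ is the orthogonal projection onto $(\ran G)^\perp$, the function $y\mapsto\psi(x+\Pi(y-x))$ also supports the first integral at $x$. It has the same gradient there, and its second order term in $\LL$ vanishes. So the barriers are the same with and without the noise.
\end{remark}

\section{Conclusion}

For control-affine systems with unrestricted inputs and control-independent noise, aiming controllability is equivalent to the absence of nonconstant barriers. With one Brownian motion and the rank condition (H), barriers are locally Lipschitz, and the question becomes one about the first integrals of the input fields. For linear input fields, under (R), it becomes algebraic for each of the classes of drifts considered. The property neither implies nor follows from the controllability of the noise-free system.

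Several questions remain open. Our arguments give no bound on the gain needed for a given pair $(T,p)$. We have not found algebraic criteria when (R) fails, nor treated individual linear drifts when (\ref{gap}) fails. Explicit criteria for nonlinear systems in which the control also enters the diffusion would be of interest as well.

\end{document}
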